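\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Sig{\varSigma}
\def\hSig{\widehat{\varSigma}}
\def\Tree{\mathbb{T}}
\def\Vobs{\mathcal{V}_{\operatorname{obs}}}
\def\Roots{\mathcal{R}}
\def\Leaves{\mathcal{L}}
\def\Q{\mathcal{Q}}
\def\Good{\mathcal{E}}
\def\Mergeable{\mathsf{Mergeable}}
\def\gmin{\gamma_{\min}}
\def\gmax{\gamma_{\max}}
\def\rmax{\rho_{\max}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\score}{score}
\newcommand\thirdlevel[1]{\medskip\noindent{\bf #1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\title{A Short Analysis of Spectral Recursive Grouping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
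This work revisits the recovery guarantee of Anandkumar, Chaudhuri, Hsu,
Kakade, Song, and Zhang for Spectral Recursive Grouping, an algorithm that
learns a multivariate latent tree from second moments of its leaves.
We give a short analysis built on one fact: each group of leaves formed by the
algorithm is anchored at a hidden node, and two well-correlated groups pass
the merging test exactly when their anchors agree.
The guarantee is false as originally stated, because the algorithm can create
two copies of a hidden node of degree four.
With one added step that fuses such copies, we prove the guarantee for all
trees, under the original conditions and with the original constants.
When the confidence intervals hold, the added step changes only runs that
would otherwise fail, and it never acts on binary trees.
We also put a floor under a logarithm that can be negative in the original
thresholds.
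\end{abstract}

\section{Introduction}

A latent tree model explains the dependence among observed variables through
a tree of hidden ones.
The structure learning problem asks for this tree, given samples of its leaves
alone.

Many solutions rest on the fact that a tree is determined by its restrictions
to four leaves~\cite{Buneman,BD}.
Distant leaves are weakly correlated, so sample-efficient methods try to use
only quartets of nearby leaves~\cite{ESSW}.
Anandkumar \emph{et al.}~\cite{ACHKSZ} brought this approach to vector-valued
variables by combining a test on singular values with the recursive grouping
procedure of~\cite{CTAW}.
Their main theorem gives a sample size for exact recovery in which the
dimension of the observations does not appear explicitly.
Later work analyzes other algorithms, including a divide-and-conquer method
for linear models~\cite{Huang}, spectral neighbor joining for discrete
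variables on binary trees~\cite{SNJ}, and robust distance methods for Gaussian
vectors~\cite{ZT}.
The only proof of the theorem of~\cite{ACHKSZ} that we know of is the original
one, which uses eleven lemmas, a proposition, and four claims.

This work gives a proof with four lemmas and one induction.
The original argument tracks the position of each discovered subtree in a
contracted tree, and it treats separately the ways in which two such subtrees
can be situated.
We instead assign to each group of leaves a single hidden node, its
\emph{anchor}, and show that the algorithm's tests compare anchors
(Lemma~\ref{lem:anchor}).
This one statement explains which pair is selected and how the pair is joined.
On the algebraic side, a change of coordinates turns each second-moment matrix
into a product of invertible matrices along a path.
This removes the case analyses over edge directions and node types.

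The statement being proved needs two corrections.
First, the original algorithm can fail on a star with four leaves, however
many samples it receives (Proposition~\ref{prop:star}).
We repair it with one step that uses its existing subroutine.
Second, the original thresholds are not real numbers for some nearly constant
observations, so we bound the logarithm in them from below.
The model class, the constants in the sample size, and the success probability
are unchanged.

The determinant identity behind the quartet test and the identity that
transfers correlation between pairs of leaves are due
to~\cite[Lemmas 1 and 10]{ACHKSZ}.
So are the perturbation argument for the test and the use of the matrix
Bernstein inequality.
We reprove what we need, and invoke no lemma of that paper.
Reasoning about a tree through sets of leaves is
classical~\cite{Buneman,BD}.
In particular, on binary trees our groups with a common anchor are the
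``adjacent clans'' used in the analysis of~\cite{SNJ}.

\section{Preliminaries}

\subsection{Latent variable tree models}

We use the model of~\cite{ACHKSZ}.
Let $\Tree$ be a directed tree in which no node has two parents.
Its $n \geq 3$ leaves form the set $\Vobs$ and are observed random vectors in
$\R^d$.
Its other nodes are hidden random vectors in $\R^k$, and only they have
children.
Separation in $\Tree$ implies conditional independence.

Write $[p,q]$ for the undirected path between nodes $p$ and $q$.
A \emph{branch} at a hidden node $h$ is the set of observed variables in one
component of $\Tree - h$.
For distinct leaves $x,y$, let $\Sig_{xy} := \E[xy^\top]$, and let
$\hSig_{xy}$ be the average of $xy^\top$ over $N$ independent samples.
The $s$-th largest singular value is denoted by $\sigma_s$, and the Euclidean
and spectral norms by $\|\cdot\|$.

\subsection{Structural and distributional assumptions}

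The following are the four conditions of~\cite{ACHKSZ}.

\begin{condition}[Linearity] \label{cond:linear}
For each edge $h \to q$, there is a matrix $A_{q|h}$ with
$\E[q \mid h] = A_{q|h} h$.
\end{condition}

\begin{condition}[Rank] \label{cond:rank}
Each $A_{q|h}$ has rank $k$, as does $\E[hh^\top]$ for each hidden $h$.
\end{condition}

\begin{condition}[Non-redundancy] \label{cond:rho}
Hidden nodes have degree at least three.
For some $\rmax \in (0,1)$, all distinct hidden $h,g$ satisfy
$\det(\E[hg^\top])^2 \leq \rmax^2 \det(\E[hh^\top]) \det(\E[gg^\top])$.
\end{condition}

\begin{condition}[Correlation] \label{cond:gamma}
For some $\gmin > 0$, from any three branches at a hidden node one can choose
one leaf each so that $\sigma_k(\Sig_{xy}) \geq \gmin$ for all three pairs
$\{x,y\}$ of chosen leaves.
\end{condition}

Let $\gmax := \max_{x \neq y} \|\Sig_{xy}\|$, so that $\gmax \geq \gmin$.
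The analysis uses the quantities
\[
\kappa := \frac{\gmin^2}{\gmax}(1-\rmax), \qquad
\Delta := \frac{\kappa}{6k} \leq \frac{\gmin}{6}, \qquad
\theta := \gmin - \Delta ,
\]
none of which is given to the algorithm.

\section{Spectral quartet tests}

The quartet test of~\cite{ACHKSZ} takes four leaves and uses a threshold
$\Delta_{xy}$ for each pair.
It returns the pairing $xa|yb$ if its inputs can be named $x,a,y,b$ so that
\begin{equation} \label{eq:test}
\prod_{s=1}^k
[\sigma_s(\hSig_{xa}) - \Delta_{xa}]_+ \,
[\sigma_s(\hSig_{yb}) - \Delta_{yb}]_+
>
\prod_{s=1}^k
(\sigma_s(\hSig_{xb}) + \Delta_{xb})
(\sigma_s(\hSig_{ya}) + \Delta_{ya}) ,
\end{equation}
where $[r]_+ := \max\{r,0\}$.
Otherwise it abstains.

\subsection{Properties of the spectral quartet test}

We need three facts, which are proved in Appendices~\ref{app:conf}
and~\ref{app:quartet}.

\thirdlevel{Exact moments:}
In suitable coordinates, second moments multiply along paths.

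\begin{lemma}[Path factorization] \label{lem:path}
There are invertible $k \times k$ matrices $S_{pq} = S_{qp}^\top$, for
distinct nodes $p,q$, such that:
\begin{enumerate}
\item[(a)] $S_{pq} = S_{ph} S_{hq}$ for each interior node $h$ of $[p,q]$;
\item[(b)] $\sigma_s(S_{xy}) = \sigma_s(\Sig_{xy})$ for leaves $x,y$ and
$s \leq k$;
\item[(c)] $|\det S_{hg}| \leq \rmax$ for hidden $h,g$.
\end{enumerate}
\end{lemma}

\thirdlevel{Thresholds and sample size:}
Fix $\eta \in (0,1)$, and suppose that $\|x\| \leq M_x$ almost surely for each
leaf $x$.
Set
\begin{equation} \label{eq:thresh}
\begin{aligned}
B_{xy} &:= \max\bigl\{ \|\E[\|y\|^2 xx^\top]\|, \ \|\E[\|x\|^2 yy^\top]\|
\bigr\}, &
\bar d_{xy} &:= \frac{\E[\|x\|^2\|y\|^2] - \tr(\Sig_{xy}\Sig_{xy}^\top)}
{B_{xy}}, \\
t_{xy} &:= \max\{ 4\ln(4\bar d_{xy} n/\eta), \ t_0 \}, &
\Delta_{xy} &:= \sqrt{\frac{2B_{xy}t_{xy}}{N}} + \frac{M_xM_yt_{xy}}{3N},
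\end{aligned}
\end{equation}
where $t_0 := \min\{9, 4\ln n\}$.
With $B$, $M$, and $t$ the largest of the $B_{xy}$, $M_x$, and $t_{xy}$, the
sample size requirement is
\begin{equation} \label{eq:N}
N > \frac{200\, k^2 B t}{\kappa^2} + \frac{7\, k M^2 t}{\kappa} .
\end{equation}

These are the formulas of~\cite[Theorem 1]{ACHKSZ} apart from the floor $t_0$,
which has no effect when $\bar d_{xy} \geq \min\{\eta/4, \, 2.4\eta/n\}$.
Some floor is needed.
For scalar leaves near a nonzero constant,
$\bar d_{xy} = \operatorname{Var}(xy)/\E[x^2y^2]$ can be arbitrarily small,
and the original $\Delta_{xy}$ then contains the square root of a negative
number.
We make no claim about thresholds with $t_{xy} < t_0$.

\begin{lemma}[Confidence intervals] \label{lem:conf}
Under~\eqref{eq:thresh} and~\eqref{eq:N}, the event
\[
\Good := \bigl\{ \|\hSig_{xy} - \Sig_{xy}\| \leq \Delta_{xy} \leq \Delta
\text{ for all distinct leaves } x,y \bigr\}
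\]
has probability at least $1-\eta$.
\end{lemma}

\thirdlevel{What the test returns:}
On $\Good$ the test makes no errors, and it can tell apart any two hidden
nodes that lie between a well-correlated pair of leaves.

\begin{lemma}[Quartets] \label{lem:quartet}
The following hold on $\Good$.
\begin{enumerate}
\item[(a)] If the test returns $xa|yb$, then $[x,a]$ and $[y,b]$ are disjoint.
\item[(b)] Suppose that $\sigma_k(\hSig_{xy}) \geq \theta$, and that the path
from $x$ to $y$ visits distinct hidden nodes $h$ and $g$ in this order.
Let $A$ be a branch at $h$ and $A'$ a branch at $g$, neither containing $x$
or $y$.
Then the test returns $xa|yb$ for some $a \in A$ and $b \in A'$.
\end{enumerate}
\end{lemma}

\section{The Spectral Recursive Grouping algorithm}

The algorithm grows a rooted forest whose leaves are $\Vobs$.
Let $\Roots$ be its current set of roots, and let $\Leaves[w]$ be the set of
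leaves at or below a forest node $w$.
Let $\Roots[u]$ be $\Roots$ with $u$ replaced by its children, and let
$\Roots[u,v]$ be $\Roots$ with both $u$ and $v$ so replaced.
Define
\[
\score(u,v) := \max\{ \sigma_k(\hSig_{xy}) :
x \in \Leaves[u], \ y \in \Leaves[v] \} .
\]
For a set $\Q$ of forest nodes containing $u$ and $v$, the subroutine
$\Mergeable(\Q,u,v)$ returns false if the quartet test returns $xa|yb$ for
some
\[
x \in \Leaves[u], \quad y \in \Leaves[v], \quad
a \in \Leaves[u'], \quad b \in \Leaves[v'],
\qquad u',v' \in \Q \setminus \{u,v\}, \quad u' \neq v' .
\]
Otherwise it returns true.

Algorithm~\ref{alg:rg} gives the procedure, with ties broken by any fixed
rule.
The fusion step is our addition.
Skipping it, so that the ``else'' part always runs, gives the algorithm
of~\cite{ACHKSZ} with its $\mathsf{Relationship}$ subroutine written inline.
We call that version the \emph{original algorithm}.

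\begin{algorithm}[ht]
\caption{Spectral Recursive Grouping with fusion.}
\label{alg:rg}
\begin{algorithmic}[1]
\STATE Start from the forest of isolated nodes $\Vobs$.
\WHILE{$|\Roots| > 1$}
  \STATE \emph{Selection.} Among pairs $\{u,v\} \subseteq \Roots$ with
  $\Mergeable(\Roots,u,v)$ true, take one of largest score.
  Fail if there is none.
  \IF{neither $u$ nor $v$ is a leaf, and $\Mergeable(\Roots[u,v],c,c')$ is
  true for all children $c$ of $u$ and $c'$ of $v$}
    \STATE \emph{Fusion.} Move the children of $v$ to $u$, and delete $v$.
  \ELSE
    \STATE \emph{Attachment.} Rule out $u$ if it is a leaf, or if
    $\Mergeable(\Roots[u],c,v)$ is false for some child $c$ of $u$.
    Treat $v$ symmetrically.
    \STATE If both are ruled out, give them a new common parent.
    Otherwise, one that is not ruled out (preferring $u$) becomes the parent
    of the other.
  \ENDIF
\ENDWHILE
\STATE Return the remaining tree.
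\end{algorithmic}
\end{algorithm}

The original algorithm creates a parent for a pair of siblings even if their
true parent is already in the forest.
This can happen, and it makes~\cite[Theorem 1]{ACHKSZ} false as stated.

\begin{proposition} \label{prop:star}
There is a bounded model on the four-leaf star, with $k=d=2$, that satisfies
Conditions~\ref{cond:linear}--\ref{cond:gamma} and has the following property.
For all sufficiently small $\eta$ and all $N$ satisfying~\eqref{eq:N}, the
original algorithm with its original thresholds returns a wrong tree with
probability at least $1-\eta$.
\end{proposition}

The corrected guarantee is as follows.
To \emph{recover} $\Tree$ means to return its undirected tree, up to the names
of the hidden nodes.

\begin{theorem} \label{thm:main}
Let $\eta \in (0,1)$.
Assume Conditions~\ref{cond:linear}--\ref{cond:gamma}, use the
thresholds~\eqref{eq:thresh}, and let $N$ satisfy~\eqref{eq:N}.
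With probability at least $1-\eta$, both of the following hold.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:rg} recovers $\Tree$.
\item[(b)] The original algorithm recovers $\Tree$ if and only if
Algorithm~\ref{alg:rg} performs no fusion.
No fusion is performed if all hidden nodes have degree three.
\end{enumerate}
\end{theorem}

Both results are proved in Appendix~\ref{app:rg}.

\appendix

\section{Confidence intervals for the second moments} \label{app:conf}

We use the following matrix Bernstein inequality~\cite[Theorem 4]{HKZ}.
Let $Y_1,\dotsc,Y_N$ be iid symmetric random matrices with mean zero.
Suppose that $\lambda_{\max}(Y_1) \leq \beta$ almost surely,
$\|\E[Y_1^2]\| \leq \nu$, and $\tr\E[Y_1^2] \leq r\nu$, where
$\beta,\nu,r > 0$.
Then for every $s > 0$,
\begin{equation} \label{eq:bernstein}
\Pr\biggl[ \lambda_{\max}\Bigl(\frac1N \sum_{i=1}^N Y_i\Bigr) >
\sqrt{\frac{2\nu s}{N}} + \frac{\beta s}{3N} \biggr]
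\leq \frac{rs}{e^s-s-1} .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
By~\eqref{eq:N}, $\Delta_{xy} \leq \kappa/(10k) + \kappa/(21k) < \Delta$.
By Cauchy--Schwarz, $\|\Sig_{xy}\| \leq \sqrt{B_{xy}}$.
Hence $\kappa \leq \gmax \leq \sqrt B$, and so $N > 200t$.

Fix a pair $x,y$.
By a union bound, it suffices to show that
$p := \Pr[\|\hSig_{xy} - \Sig_{xy}\| > \Delta_{xy}] \leq 2\eta/n^2$.
Put
\[
\nu := B_{xy}, \quad \tau := t_{xy}, \quad z := e^{\tau/4} \geq 3, \quad
\delta := \frac{z\eta}{4n} \geq \bar d_{xy}, \quad
\beta := M_xM_y + \sqrt\nu .
\]
The centered matrix $X := xy^\top - \Sig_{xy}$ satisfies $\|X\| \leq \beta$
and $\E\|X\|_F^2 \leq \delta\nu$, and both $\E[XX^\top]$ and $\E[X^\top X]$
have norm at most $\nu$.
Apply~\eqref{eq:bernstein} to copies of
$\bigl[\begin{smallmatrix} 0 & X \\ X^\top & 0 \end{smallmatrix}\bigr]$,
with $r = 2\delta$ and $s = 3\tau/4$.
The top eigenvalue of their average is $\|\hSig_{xy} - \Sig_{xy}\|$.
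Since $N > 200\tau$, the deviation in~\eqref{eq:bernstein} is at most
$(\sqrt{3/2} + 1/56)\sqrt{\nu\tau/N} + M_xM_y\tau/(4N) \leq \Delta_{xy}$.
Therefore, as $z \geq 3$,
\[
p \leq \frac{6\delta\ln z}{z^3 - 3\ln z - 1}
\leq \frac{8\delta \ln z}{z^3}
= \frac{2\eta}{n^2} \cdot \frac{n\ln z}{z^2} .
\]
This suffices if $z^2 \geq n \ln z$, and in particular whenever
$\bar d_{xy} \geq \eta/4$.

It remains to treat the low-variance case $z^2 < n\ln z = n\tau/4$.
Here $z < n$, so the floor gives $\tau \geq 9$.
We use the restarting argument of~\cite{HJ}.
Add up the $N$ copies of $X$ in order, starting a new sum each time the norm
of the current sum exceeds $\lambda := \sqrt{\nu\tau N}/3$.
Kolmogorov's maximal inequality in the Frobenius norm bounds the probability
of a restart by $N\delta\nu/\lambda^2 = 9\delta/\tau$.
By independence, four restarts have probability at most $(9\delta/\tau)^4$.
With at most three restarts, the total has norm at most $4\lambda + 3\beta$.
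This is at most $N\Delta_{xy}$, because $\tau \geq 9$ and
$\sqrt{\tau N} > 127$.
Thus
\[
p \leq \Bigl(\frac{9\eta}{4n\tau}\Bigr)^4 z^4
\leq \Bigl(\frac{9\eta}{4n\tau}\Bigr)^4 \frac{n^2\tau^2}{16}
\leq \frac{2\eta}{n^2} . \qedhere
\]
\end{proof}

\section{Analysis of the spectral quartet test} \label{app:quartet}

\subsection{Proof of Lemma~\ref{lem:path}}

Replace each hidden $h$ by $\E[hh^\top]^{-1/2}h$.
This preserves all four conditions and gives $\E[hh^\top] = I$.
Let $h$ be interior to $[p,q]$.
No node has two parents, so one end of the path, say $q$, descends from $h$.
Condition~\ref{cond:linear} and conditional independence give
$\E[q \mid h,p] = Ah$, where $A$ is the product of the edge matrices from $h$
to $q$.
Hence $A = \E[qh^\top]$, and
\begin{equation} \label{eq:factor}
\E[pq^\top] = \E[ph^\top]\,\E[hq^\top] .
\end{equation}

For a leaf $x$ with parent $h$, let the $k$ columns of $U_x$ be an orthonormal
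basis for the range of $\E[xh^\top] = A_{x|h}$.
By~\eqref{eq:factor}, this range contains that of $\E[xq^\top]$ for every
$q \neq x$.
So replacing each leaf $x$ by $U_x^\top x$ preserves~\eqref{eq:factor} and the
nonzero singular values of these moments.
Let $S_{pq} := \E[pq^\top]$ in the new coordinates.
Then (a) and (b) hold, and (c) is Condition~\ref{cond:rho}.
The matrix $S_{pq}$ is invertible for adjacent $p,q$ by
Condition~\ref{cond:rank}, and hence for all $p \neq q$ by (a).
\qed

\subsection{Proof of Lemma~\ref{lem:quartet}}

Let $D_{pq} := |\det S_{pq}|$ and $D_{hh} := 1$.
On $\Good$, Weyl's inequality gives
$|\sigma_s(\hSig_{xy}) - \sigma_s(S_{xy})| \leq \Delta_{xy}$ for all
$s \leq k$.

(a) The subtree spanned by four leaves has either two branching nodes
$h \neq g$ or a single one, $h = g$.
Name the leaves so that $x,a$ attach at $h$ and $y,b$ attach at $g$.
Lemma~\ref{lem:path} gives
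\begin{equation} \label{eq:four}
D_{xy}D_{ab} = D_{xb}D_{ya} = D_{hg}^2 \, D_{xa}D_{yb} .
\end{equation}
By Weyl's inequality, a pairing can satisfy~\eqref{eq:test} only if its
product of $D$'s strictly exceeds that of another pairing.
Since $D_{hg} \leq 1$, this is possible only for $xa|yb$, and only if
$h \neq g$.
In that case $[x,a]$ and $[y,b]$ are disjoint.

(b) We have $\sigma_k(S_{xy}) \geq \gmin - 2\Delta \geq \frac23\gmin$.
Apply Condition~\ref{cond:gamma} at $h$ to $A$ and the branches containing $x$
and $y$, and call the chosen leaves $a$, $x'$, and $y'$.
Factoring every matrix through $h$ shows that
\[
S_{ax} = S_{ax'} S_{yx'}^{-1} S_{yx}
\qquad\text{and}\qquad
S_{ay} = S_{ay'} S_{xy'}^{-1} S_{xy} ,
\]
even if $x' = x$ or $y' = y$.
So $\sigma_k(S_{ax})$ and $\sigma_k(S_{ay})$ are at least
$\varsigma := \frac23 \gmin^2/\gmax$.
The same argument at $g$ gives $b \in A'$ with
$\sigma_k(S_{bx}), \sigma_k(S_{by}) \geq \varsigma$.

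These are the four pairs that occur in~\eqref{eq:test}.
Each factor there therefore differs from the corresponding true singular value
by a relative error of at most
$\varepsilon := 2\Delta/\varsigma = (1-\rmax)/(2k)$.
By~\eqref{eq:four} and $D_{hg} \leq \rmax$, the left side of~\eqref{eq:test}
divided by the right side is at least
\[
\frac{1}{\rmax^2}\Bigl(\frac{1-\varepsilon}{1+\varepsilon}\Bigr)^{2k}
> \frac{(1-2\varepsilon)^{2k}}{\rmax^2}
\geq \frac{(1-2k\varepsilon)^2}{\rmax^2} = 1 .
\]
So $xa|yb$ satisfies~\eqref{eq:test}, and by the proof of (a) no other pairing
does.
\qed

\section{Analysis of Spectral Recursive Grouping} \label{app:rg}

\subsection{Overview}

Throughout this appendix we assume $\Good$, so the argument is deterministic.
We first show that $\Mergeable$ compares anchors.
We then apply this fact to $\Roots$ for selection, to $\Roots[u,v]$ for
fusion, and to $\Roots[u]$ for attachment.

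\subsection{Bundles and anchors}

A \emph{bundle} at a hidden node $h$ is a nonempty union of branches at $h$
that omits at least two branches at $h$.
Every branch is a bundle, since hidden nodes have degree at least three.
A bundle $L$ determines $h$.
Indeed, the subtree spanned by $\Vobs \setminus L$ contains $h$ and avoids the
components of $\Tree - h$ that meet $L$, so $h$ is its closest node to $L$.
We call $h$ the \emph{anchor} of $L$, and write $\alpha(u)$ for the anchor of
$\Leaves[u]$.

\begin{lemma}[Comparing anchors] \label{lem:anchor}
Suppose that $|\Q| \geq 3$ and that the sets $\Leaves[w]$, $w \in \Q$, are
bundles that partition $\Vobs$.
Let $u,v \in \Q$ be distinct.
\begin{enumerate}
\item[(a)] If $\alpha(u) = \alpha(v)$, then $\score(u,v) \geq \theta$ and
$\Mergeable(\Q,u,v)$ is true.
\item[(b)] If $\alpha(u) \neq \alpha(v)$ and $\score(u,v) \geq \theta$, then
$\Mergeable(\Q,u,v)$ is false.
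\item[(c)] Some two members of $\Q$ have the same anchor.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h := \alpha(u)$ and $g := \alpha(v)$.

(a) Condition~\ref{cond:gamma}, applied at $h$ to a branch in $\Leaves[u]$, a
branch in $\Leaves[v]$, and any third branch, gives
$\score(u,v) \geq \gmin - \Delta = \theta$.
If $x \in \Leaves[u]$, $y \in \Leaves[v]$, and $a,b$ lie in neither set, then
$[x,a]$ and $[y,b]$ both contain $h$.
By Lemma~\ref{lem:quartet}(a), the test does not return $xa|yb$.

For the other parts, suppose that $h \neq g$.
Let $G$ be the branch at $h$ toward $g$, and $H$ the branch at $g$ toward $h$.
Every branch at $g$ other than $H$ lies in $G$.
If $\Leaves[u]$ contained $G$, then $\Leaves[v]$ would have to be $H$, and the
two sets would cover $\Vobs$, contrary to $|\Q| \geq 3$.
By this and symmetry, $\Leaves[u]$ omits $G$ and $\Leaves[v]$ omits $H$.
Each omits a second branch as well, say $A \neq G$ at $h$ and $A' \neq H$ at
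$g$.
Thus
\begin{equation} \label{eq:facing}
\Leaves[u] \text{ and } A \text{ are disjoint subsets of } H \setminus G,
\qquad
\Leaves[v] \text{ and } A' \text{ are disjoint subsets of } G \setminus H.
\end{equation}

(b) Let $x \in \Leaves[u]$ and $y \in \Leaves[v]$ attain the score.
By~\eqref{eq:facing} and Lemma~\ref{lem:quartet}(b), the test returns $xa|yb$
for some $a \in A$ and $b \in A'$, and these lie outside
$\Leaves[u] \cup \Leaves[v]$.
It remains to check that they belong to different members of $\Q$.
If both were in one bundle $\Leaves[w]$, which excludes $x$ and $y$, then
$[a,b]$ and $[x,y]$ could share only the node $\alpha(w)$.
But they share both $h$ and $g$.

(c) Choose $u \in \Q$ and a branch $C$ at $\alpha(u)$ omitted by $\Leaves[u]$,
with $|C|$ as small as possible over all such choices.
Choose $v$ so that $\Leaves[v]$ meets $C$; then $v \neq u$.
If $\alpha(v) \neq \alpha(u)$, then~\eqref{eq:facing} gives $C = G$ and
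$A' \subsetneq C$.
The choice $(v,A')$ then contradicts minimality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:conf}, it suffices to argue on $\Good$.
We label each forest node $w$ with a node $\pi(w)$ of $\Tree$, taking
$\pi(x) = x$ for leaves, and maintain the following invariant.
\begin{quote}
\emph{Each non-leaf $w$ has at least two children, and the leaf set of each
child is a branch at the hidden node $\pi(w)$.}
\end{quote}
The invariant is vacuous at the start.
It implies, for any root $u$ with at least two leaves outside $\Leaves[u]$,
that
\begin{equation} \label{eq:root}
\Leaves[u] \text{ is a bundle, and it is a single branch at } \alpha(u)
\text{ if } \alpha(u) \neq \pi(u).
\end{equation}
To see this, note that a leaf forms a branch at its neighbor.
For a non-leaf $u$, the set $\Leaves[u]$ is a bundle at $\pi(u)$ unless it
omits just one branch there.
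In that case the omitted branch has at least two leaves, so the neighbor of
$\pi(u)$ in its direction is hidden, and $\Leaves[u]$ is a branch at that
neighbor.

We now check that each round succeeds and preserves the invariant.

\thirdlevel{Selection.}
If $|\Roots| \geq 3$, then Lemma~\ref{lem:anchor} applies to $\Roots$
by~\eqref{eq:root}.
Parts (c) and (a) give a mergeable pair with score at least $\theta$.
So a pair $\{u,v\}$ is selected, its score is at least $\theta$, and part (b)
gives $\alpha(u) = \alpha(v)$.

If $\Roots = \{u,v\}$, then this pair is vacuously mergeable.
At least one of its nodes is a non-leaf.
For any such node, say $u$, the complementary set $\Leaves[v]$ is a bundle at
$\pi(u)$, so all members of $\Roots[u]$ have anchor $\pi(u)$.
By Lemma~\ref{lem:anchor}(a), $\score(u,v) \geq \theta$ again, and $u$ cannot
be ruled out.

\thirdlevel{Fusion.}
Suppose that neither $u$ nor $v$ is a leaf.
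Their children have anchors $\pi(u)$ and $\pi(v)$, respectively, and some pair
of children attains $\score(u,v) \geq \theta$.
By Lemma~\ref{lem:anchor} for $\Roots[u,v]$, fusion occurs exactly when
$\pi(u) = \pi(v)$, in which case it preserves the invariant.
A leaf shares its label with no other node, so $\pi(u) \neq \pi(v)$ whenever
the attachment step is reached.

\thirdlevel{Attachment.}
If $|\Roots| \geq 3$, let $h := \alpha(u) = \alpha(v)$.
Then $u$ is ruled out exactly when $\pi(u) \neq h$.
This is immediate for a leaf.
For a non-leaf it is Lemma~\ref{lem:anchor} for $\Roots[u]$, because the
children of $u$ have anchor $\pi(u)$ and one of them attains the score with
$v$.
The same holds for $v$.
So the parent is whichever of $u,v$ has label $h$, or else a new node, which
we label $h$.
Each new child has a label other than $h$, so by~\eqref{eq:root} its leaf set
is a branch at $h$.

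If $|\Roots| = 2$, then a non-leaf, say $u$, becomes the parent.
Since $\alpha(v) = \pi(u) \neq \pi(v)$, the set $\Leaves[v]$ is a branch at
$\pi(u)$ by~\eqref{eq:root}.
The invariant is preserved in both cases.

\thirdlevel{The output.}
After $n-1$ rounds one root $r$ remains.
Root $\Tree$ at $\pi(r)$.
We show from the top down that $\Leaves[w]$ is the set of leaves at or below
$\pi(w)$, and that $\pi$ maps the children of $w$ bijectively to those of
$\pi(w)$.
The first assertion holds for $r$.
Suppose that it holds for a non-leaf $w$.
The leaf sets of its children are branches at $\pi(w)$ that partition
$\Leaves[w]$.
They therefore match the children $c$ of $w$ with the children $g$ of
$\pi(w)$.
If $\Leaves[c]$ is a singleton, then $c = g$ is that leaf.
Otherwise $c$ and $g$ each have at least two children, so
$\Vobs \setminus \Leaves[c]$ is a bundle at both $\pi(c)$ and $g$.
Anchors are unique, so $\pi(c) = g$, and the induction continues.
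Thus $\pi$ is an isomorphism fixing the leaves, which proves (a).

For (b), the two algorithms agree until the first fusion, if there is one.
Suppose that it fuses $u$ and $v$.
Take leaves $x,a$ under different children of $u$, and leaves $y,b$ under
different children of $v$.
The original algorithm never removes an edge, so in any tree it returns, the
path from $x$ to $a$ is disjoint from the path from $y$ to $b$.
In $\Tree$ both paths contain $\pi(u) = \pi(v)$, so $\Tree$ is not recovered.
Finally, the children of $u$ and $v$ give at least four branches at $\pi(u)$,
which is impossible if that node has degree three.
\qed

\subsection{Proof of Proposition~\ref{prop:star}}

Let the center $h$ be uniform on $\{\pm1\}^2$, and let $x_i := W_ih$, where
\[
W_1 = \begin{bmatrix} 2 & 0 \\ 0 & 1 \end{bmatrix}, \quad
W_2 = \begin{bmatrix} 1 & 0 \\ 0 & 2 \end{bmatrix}, \quad
W_3 = \frac12\begin{bmatrix} 3 & 1 \\ 1 & 3 \end{bmatrix}, \quad
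W_4 = \frac12\begin{bmatrix} 3 & -1 \\ -1 & 3 \end{bmatrix} .
\]
Each $\Sig_{x_ix_j} = W_iW_j$ has determinant $4$.
Conditions~\ref{cond:linear}--\ref{cond:gamma} hold for any $\rmax \in (0,1)$
and a suitable $\gmin > 0$.
The rank-one matrix $x_ix_j^\top$ differs from its rank-two mean, so
$\bar d_{x_ix_j} > 0$, and the floor is inactive for small $\eta$.

We have $W_1W_2 = W_3W_4 = 2I$.
The product for each of the other four pairs has an entry equal to $3$, and
hence has $\sigma_2 \leq 4/3$.
In particular, $\gmin \leq 4/3$ and $\Delta < 1/3$.
On $\Good$, the pairs $\{x_1,x_2\}$ and $\{x_3,x_4\}$ therefore score above
$5/3$, and all other pairs of leaves score below $5/3$.
The quartet test abstains by Lemma~\ref{lem:quartet}(a), so every pair is
mergeable.
The first two rounds thus select $\{x_1,x_2\}$ and $\{x_3,x_4\}$, in some
order, and each creates a new parent.
The output has at least two hidden nodes, whereas $\Tree$ has one.
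\qed

\medskip
The corresponding gap in~\cite{ACHKSZ} is in Claim~3.
That claim requires $\Mergeable$ to reject two siblings whose common neighbor
has already been created.
Lemma~12 of that paper, from which the claim is deduced, does not cover such
pairs.

\end{document}
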